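# Global parameter identification in sigmoidal networks with any number of nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study identification of the weights of an $n$-node sigmoidal network by on-line back propagation. Kojić and Annaswamy established global convergence for two nodes and a two-valued input. We prove it for every $n$, from every positive initial estimate with distinct components, for explicit classes of inputs and all small gains. Already for three nodes, restrictions on both the input and the gain are unavoidable. For two nodes any constant gain is allowed, and we characterize exactly the inputs that give global convergence.

## 1 Introduction

The weights of a neural network enter its output nonlinearly, so the classical theory of persistent excitation describes back propagation only near the true weights. Kojić and Annaswamy [1] obtained a global result for a sum of two sigmoids driven by an input that switches between two values. Their proof compares curves in the plane.

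Later global results in adaptive identification change the estimator or assume further structure. Examples are min-max estimation [2], embedding in logistic differential equations [3], and monotone or monotonizable parameterizations [4, 5]. For general tanh networks, Grohs and Trödler [6] prove identifiability from finitely many samples and local convergence of gradient methods. There are also recent global results for other models, on the local minima of planar ReLU networks [7] and on EM for univariate Gaussian mixtures [8]. To our knowledge, global convergence of the estimator of [1] has not been proved for any $n\ge3$.

In this paper we prove it for all $n$ (Theorem 2.1). We also replace the switching hypothesis of [1] by a necessary and sufficient condition when $n=2$ (Theorem 2.2); for the corresponding question in linear regression, see [9]. Finally, we show why larger networks need additional hypotheses (Theorem 2.3).

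The main idea is that the derivative of the sigmoid is a sign-regular kernel on suitable input ranges. This forces every false equilibrium, including those at infinity, to repel estimates with distinct components. Several tools are borrowed: total positivity [10, 11], whose use for mixtures is classical [12]; the splitting of coincident nodes [13]; the use of Sard's theorem to locate limit sets [14]; and average Lyapunov functions [15]. The two-node proof builds on the monotone slope ratio found in [1].

## 2 Main result

We consider, for $n\ge2$, the network

$$y(u)=\sum_{i=1}^n g(\theta_i,u),\qquad g(s,u)=\frac{1-e^{-us}}{1+e^{-us}},\tag{1}$$

under the following assumptions.

(A1) $0<\theta_1<\dots<\theta_n$.

(A2) The input $u(t)$ is measurable, with values in $I=[u_-,u_+]\subset(0,\infty)$.

Write $x=\hat\theta$ for the estimate. Let $L$ be the set of permutations of $\theta$, let $\pi=(0,\infty)^n$, and let $E$ be the set of points with two equal coordinates. The estimator is

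$$\dot x_i=-\gamma(t)\,\tilde y(x,u)\,k(u,x_i),\qquad \tilde y(x,u)=\sum_{i=1}^n g(x_i,u)-y(u),\tag{2}$$

where

$$k(u,s)=\partial_s g(s,u)=2u\,\phi(us),\qquad \phi(z)=\frac{e^{-z}}{(1+e^{-z})^2}.$$

The *gain* $\gamma$ is positive and nonincreasing, with $\int^\infty\gamma=\infty$. The estimator of [1] has $n=2$ and $\gamma\equiv1$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1** The input is *rich of order $n$* if there is a probability measure $\mu$ on $I$, whose support contains $u_-$ and has at least $n$ points, such that for every continuous $f$

$$\frac1T\int_t^{t+T}f(u(r))\,dr\to\int f\,d\mu\quad\text{as }T\to\infty,\text{ uniformly in }t.$$

For instance, any periodic switching among $n$ or more values, the least of which is $u_-$, is rich of order $n$.

Put $Z=4n\ln(72n)$ and $\Delta=\min\{\theta_1,\theta_2-\theta_1,\dots,\theta_n-\theta_{n-1}\}$. We treat three cases. In the last two, $\mathcal N_\mu$ is a Lebesgue null set, depending only on $\mu$ and $n$, which is constructed in Lemma 2.5.

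(a) $u_-\Delta\ge2Z$.

(b) $u_-\theta_1\ge2Z$ and $\theta\notin\mathcal N_\mu$.

(c) The support of $\mu$ is $\{v_1<\dots<v_m\}$, each $v_{j+1}/v_j$ is an odd integer, $\int u\,(y(u)-n+1)\,d\mu>0$, and $\theta\notin\mathcal N_\mu$.

Case (a) covers every $\theta$ satisfying (A1). Case (c) allows levels that do not saturate the sigmoids. Its conditions on the input hold for equal dwell times at $v,3v,\dots,3^{m-1}v$, for any $v>0$ and all large $m$.

The system (2) is symmetric under permutations. All its coordinates solve the same scalar Lipschitz equation, so equalities and strict inequalities between them persist. We therefore assume $x_1\le\dots\le x_n$.

In cases (a) and (b) let $a=Z/u_-$. In case (c) choose $a\in(0,\theta_1)$ so small that

$$b_*(u)=\min_{|s|\le3a}\big(y(u)-n+1-g(s,u)\big)k(u,s)\tag{3}$$

has positive $\mu$-mean. Extend $g$ and $k$ continuously to $s=\pm\infty$. On the compact cube $[-\infty,\infty]^n$ define

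$$V(x)=\tfrac12\int\tilde y^2\,d\mu,\qquad F_x(s)=\int\tilde y(x,u)k(u,s)\,d\mu,\qquad D(x)=\sum_iF_x(x_i)^2.$$

Thus $\partial V/\partial x_i=F_x(x_i)$. We need the sets

$$\begin{aligned}
H&=\{a\le x_1\le\dots\le x_n\le\infty\},\qquad S=\{x\in H: D(x)=0\},\\
S_i&=\{x\in S: x_i=x_{i+1}<\infty,\ F_x'(x_i)<0\},\quad 1\le i<n,\\
S_n&=\{x\in S: x_n=\infty,\ \tilde y(x,u_-)>0\}.
\end{aligned}$$

We shall show that trajectories enter $H$, settle near one connected component of $S$, and cannot stay near a compact part of any $S_i$. Lemmas 2.1 and 2.2 concern the kernel, Lemmas 2.3–2.5 describe $S$, and Lemma 2.6 provides the averaging. Lemmas 2.2–2.5 assume a rich input and one of (a)–(c).

We use three classical facts [10, 11]. In the first two, $W$ denotes the Wronskian, and $f_1,\dots,f_q$ are smooth functions on an interval on which no initial Wronskian $W(f_1,\dots,f_p)$, $p\le q$, vanishes.

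(P1) A nontrivial combination of the $f_l$ has at most $q-1$ zeros, counted with multiplicity. For increasing points $u_j$, $\det[f_l(u_j)]$ has the sign of $W(f_1,\dots,f_q)$.

(P2) If a smooth $f$ has $q+1$ distinct zeros, then $W(f_1,\dots,f_q,f)$ has a zero.

(P3) For continuous $f_l,h_j$,
$$\det\Big[\int f_lh_j\,d\mu\Big]_{j,l\le q}=\int_{u_1>\dots>u_q}\det[f_l(u_i)]\det[h_j(u_i)]\,d\mu^q.$$

We also use the elementary bound

$$\int_Y^\infty t^{n-1}e^{-t}dt\le2^n(n-1)!\,e^{-Y/2},\qquad Y\ge0.\tag{4}$$

**Lemma 2.1** *If $q\le n$, $u>0$ and $us_l\ge Z$ for all $l$, then for some $\omega\in[\frac12,\frac32]$,*

$$W\big(\phi(\cdot\,s_1),\dots,\phi(\cdot\,s_q)\big)(u)=\omega\,e^{-u\sum_ls_l}\prod_{l<l'}(s_l-s_{l'}).\tag{5}$$

**Proof:** We may assume that the numbers $z_l=us_l$ are distinct. Since $\phi(z)=\sum_{m\ge1}(-1)^{m-1}me^{-mz}$,

$$\partial_u^j\phi(us_l)=(-u)^{-j}e^{-z_l}\big(z_l^j+r_j(z_l)\big),\qquad r_j(z)=z^j\sum_{m\ge2}(-1)^{m-1}m^{j+1}e^{-(m-1)z}.$$

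So (5) holds with $\omega$ equal to the determinant of the divided differences $(z^j+r_j)[z_1,\dots,z_{l+1}]$, $0\le j,l<q$.

On the contour $z=t\pm\mathrm i(t-Z/2)$, $t\ge Z/2$, we have $|z-z_l|\ge z_l/3$. Using $m\le2^{m-1}$, we also have $|r_j(z)|\le2^{n+1}(\sqrt2\,t)^{n-1}e^{-t}$ there. Put $d_l=z_1\cdots z_l$ and $d_0=1$. Cauchy's formula for divided differences and (4) give

$$|r_j[z_1,\dots,z_{l+1}]|\le18^n(n-1)!\,e^{-Z/4}/d_l .$$

Apply the unitriangular row operation that replaces $z^j$ by $p_j(z)=\prod_{l\le j}(z-z_l)$. We have $p_j[z_1,\dots,z_{l+1}]=\delta_{jl}$, and the absolute values of the coefficients of $p_j$ sum to at most $2^nd_j$. Hence $\omega=\det(\mathrm{Id}+B)$, where

$$|B_{jl}|\le\epsilon\,d_j/d_l,\qquad\epsilon=36^n(n-1)!\,e^{-Z/4}.$$

A diagonal conjugation shows that the eigenvalues of $B$ have modulus at most $n\epsilon$. Since $n^2\epsilon\le(36n)^ne^{-Z/4}=2^{-n}$, we obtain $|\omega-1|\le(1+n\epsilon)^n-1\le e^{1/4}-1<\frac12$. ■

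**Lemma 2.2** *Let $q\le n$ and $a\le s_1\le\dots\le s_q<\infty$, with no value occurring more than twice. Put $h_l=k(\cdot,s_l)$, except that $h_l=\partial_sk(\cdot,s_l)$ when $s_l=s_{l-1}$. Then $\det[h_l(u_j)]>0$ for all $u_1>\dots>u_q$ in the support of $\mu$. In cases (a) and (b) this holds throughout $[u_-,\infty)$, and the initial Wronskians of the $h_l$ do not vanish there.*

**Proof:** In cases (a) and (b), (5) shows that the Wronskian of order $p$ has sign $(-1)^{p(p-1)/2}$. For a repeated value, divide by $s_l-s_{l-1}$ and pass to the limit. Now apply (P1) and reverse the rows.

In case (c) put $w=\sinh^2(v_1s/2)$. Then $k(v_j,s)=v_j/(2Q_j)$, where $Q_j=\cosh^2(v_js/2)$. A Chebyshev polynomial of odd degree is odd and has all its zeros in $(-1,1)$. Hence $Q_j$ is a polynomial in $w$ with only negative zeros, and $Q_j$ divides $Q_{j+1}$. The functions $Q_mk(v_j,s)$ are therefore positive multiples of distinct members of one sequence $\prod_{i\le d}(w+b_i)$, $d=0,1,\dots$, with all $b_i>0$.

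Expand a combination of $q$ of them by Horner's scheme. Multiplication by $w+b_i$ does not increase the number of sign changes of the coefficients, and adding a nonzero constant increases it by at most one. By Descartes' rule, a nontrivial combination has at most $q-1$ positive zeros, counted with multiplicity. So the determinant never vanishes.

For $s_l=lR$ with $R\to\infty$, its diagonal term dominates, by the rearrangement inequality. It is thus positive for distinct $s_l$, and by a limit also for repeated ones. ■

We next decompose the output error. For $x\in H\setminus\{\theta\}$, let $J_i$ be the open interval between $x_i$ and $\theta_i$, and give the index $i$ the sign of $x_i-\theta_i$. If $i<j$ have opposite signs, then $J_i$ lies to the left of $J_j$. Discard the indices of sign zero, and group the others into $q\le n$ maximal *runs* of equal sign. The signs $\sigma_1,\dots,\sigma_q$ of the runs alternate, and

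$$\tilde y(x,\cdot)=\sum_{l=1}^q\sigma_lf_l,\qquad f_l=\sum_{i\in\text{run }l}\int_{J_i}k(\cdot,s)\,ds.\tag{6}$$

Integrating Lemma 2.2 gives, for the points $u_j$ allowed there,

$$\det[f_l(u_j)]_{j,l\le p}>0,\qquad u_1>\dots>u_p,\quad p\le q.\tag{7}$$

**Lemma 2.3** $S\setminus\{\theta\}=S_1\cup\dots\cup S_n$.

**Proof:** Suppose that $x\in S\setminus\{\theta\}$ lies in no $S_i$. Choose one coordinate $s_j$ of $x$ from each run, so that $s_1\le\dots\le s_q$. The equality $s_j=s_{j-1}$ requires $\sigma_j=-1$, so no value occurs three times. The equality $s_j=\infty$ requires $j=q$ and $\sigma_q=1$.

Define $\lambda_jf=\int fh_j\,d\mu$ for finite $s_j$, with $h_j$ as in Lemma 2.2, and $\lambda_qf=f(u_-)$ if $s_q=\infty$. Call $j$ *special* if $s_j=s_{j-1}$ or $s_j=\infty$. Our assumptions on $x$ give

$$\lambda_j\tilde y=0\ \text{ if $j$ is not special},\qquad\sigma_j\lambda_j\tilde y\le0\ \text{ if $j$ is special}.\tag{8}$$

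The matrix $A=[\lambda_jf_l]$ has positive determinant. If $s_q$ is finite, this follows from (P3), (7) and Lemma 2.2. If $s_q=\infty$, expansion along the last row and (P3) give

$$\det A=\int_{u_1>\dots>u_{q-1}}\det[f_l(u_i)]_{i,l\le q}\Big|_{u_q=u_-}\det[h_j(u_i)]_{i,j<q}\,d\mu^{q-1}.$$

This is positive because the support of $\mu$ has at least $q-1$ points above $u_-$.

Let $A_j$ be the minor obtained by deleting row $j$ and column $q$. The same argument shows that $A_j>0$ whenever $j$ is special. Since $(-1)^{q+j}=\sigma_q\sigma_j$, Cramer's rule for the coefficient $\sigma_q$ in (6) yields

$$\det A=\sum_j\sigma_j(\lambda_j\tilde y)A_j\le0$$

by (8), a contradiction. The reverse inclusion is clear. ■

Lemma 2.3 does not yet exclude drift along a continuum of critical points whose unstable direction changes. The next two lemmas do so.

**Lemma 2.4** *In case (a), if $x\in H$, $i\le n$, and $\tilde y(x,\cdot)$ has at least $i$ distinct zeros in $I$, then $|x_i-\theta_i|\le\Delta/4$.*

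**Proof:** Suppose $J_i=(b,b+\ell)$ is nonempty, and let $p\le i$ be the number of its run. For $l<p$, let $s_l$ be the largest endpoint of the intervals of run $l$. By (P2), the Wronskian of $\phi(\cdot\,s_1),\dots,\phi(\cdot\,s_{p-1}),\tilde y/(2u)$ vanishes at some $v\in I$. By (5) and (6),

$$\sum_j\operatorname{sgn}(x_j-\theta_j)\int_{J_j}\omega(s)e^{-vs}Q(s)\,ds=0,\qquad Q(s)=\prod_{l<p}(s-s_l),$$

with $\frac12\le\omega(s)\le\frac32$. The terms from the first $p$ runs have a common sign, and the remaining intervals lie beyond $b+\ell$. Thus $\ell<\infty$ and

$$\int_b^{b+\ell}e^{-vs}Q\,ds\le3n\int_{b+\ell}^\infty e^{-vs}Q\,ds .$$

The ratio $Q(s)/(s-b)^{n-1}$ is nonincreasing for $s>b$, so the same inequality holds with $(s-b)^{n-1}$ in place of $Q$. By (4), $1\le(3n+1)2^ne^{-v\ell/2}$. Hence $v\ell\le Z/2$, and $\ell\le\Delta/4$. ■

**Lemma 2.5** *Every connected component of $S$ either equals $\{\theta\}$ or is contained in a single $S_i$.*

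**Proof:** *Case (a).* If $\tilde y$ is $\mu$-orthogonal to $r\le n$ functions $h_l$ as in Lemma 2.2, then it has at least $r$ distinct zeros in $I$. Otherwise (P1) would provide a combination $h$ whose zeros are simple and are exactly the sign changes of $\tilde y$. The product $h\tilde y$ would have one sign and fewer than $n$ zeros, so its integral could not vanish.

Let $x\in S$ have $r$ distinct finite coordinate values. By this observation and Lemma 2.4, $|x_i-\theta_i|\le\Delta/4$ for $i\le r$. Consequently, for some $r'\ge r$,

$$x_1<\dots<x_r=\dots=x_{r'}<\infty,\qquad x_i=\infty\ \text{ for }i>r'.$$

The bounds just obtained show that each pattern $(r,r')$ defines a closed subset of $S$. A component therefore has only one pattern.

If $r'=r$, Lemma 2.3 shows that the component is $\{\theta\}$ or lies in $S_n$. If $r'>r$, then $F_x'(x_r)\ne0$. Otherwise $\tilde y$ would have $r+1$ zeros, and $x_{r+1}=x_r$ would be within $\Delta/4$ of both $\theta_r$ and $\theta_{r+1}$. So $F_x'(x_r)$ has constant sign on the component. If it is negative, the component lies in $S_r$. If it is positive, Lemma 2.3 places the component in $S_n$.

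*Cases (b) and (c).* Fix the multiplicities of the finite values $0<z_1<\dots<z_r$ of $x$, and put $\Phi(\theta,z)=(F_x(z_j))_{j\le r}$. Let $O$ be the open set on which the matrix

$$\partial\Phi_j/\partial\theta_i=-\int k(u,z_j)k(u,\theta_i)\,d\mu$$

has rank $r$. Then $O\cap\Phi^{-1}(0)$ is a smooth $n$-dimensional manifold. Define $\mathcal N_\mu$ as the union, over the finitely many choices of multiplicities, of the critical values of its projection to $\theta$. This set is null by Sard's theorem. Outside it, the fibers are discrete and hence countable.

By (P3) and Lemma 2.2, every point of $S$ with a finite coordinate belongs to such a fiber. Thus $S$ is countable, its components are points, and Lemma 2.3 applies. ■

For the averaging, fix a rich input. Consider a sequence of solutions $x^m$ of (2), with true parameters $\theta^m\to\theta$, gains $\gamma_m$ and initial times $t_m$, such that $\gamma_m(t_m)\to0$. Use $\tau=\int_{t_m}^t\gamma_m$ as time, and write $u^m(\tau)$ for the input. Each coordinate then has speed at most $M=nu_+$. The functions $V$ and $D$ refer to the limit $\theta$.

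**Lemma 2.6** *(A) For continuous $\Psi$ on $[-\infty,\infty]^n\times I$, uniformly in $\tau\ge0$ and $0\le h\le1$,*

$$\int_\tau^{\tau+h}\Big(\Psi(x^m,u^m)-\int\Psi(x^m,u)\,d\mu(u)\Big)d\tau'\to0 .$$

*(B) If $c_1<c_2$, then for large $m$ the function $V(x^m)$ never rises from $c_1$ to $c_2$.*

**Proof:** If $f$ is continuous with $\mu$-mean zero, Definition 2.1 gives $|\int_t^{t'}f(u)|\le\eta(t'-t)+C_\eta$ for every $\eta>0$. A nonincreasing gain on $[t,t']$ is a superposition of indicators of intervals starting at $t$. Therefore

$$\Big|\int_t^{t'}\gamma f(u)\Big|\le\eta\int_t^{t'}\gamma+C_\eta\gamma(t).$$

This proves (A) for functions of $u$ alone. In general, approximate $\Psi$ uniformly by finite sums of products, and use the speed bound to freeze $x^m$ on short intervals.

Applying (A) to $\tilde y\sum_iF_x(x_i)k(u,x_i)$ gives, uniformly,

$$V(x^m(\tau+h))-V(x^m(\tau))=-\int_\tau^{\tau+h}D(x^m)\,d\tau'+o(1).\tag{9}$$

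By Sard's theorem on each face of the cube, the compact set $V(\{D=0\})$ is null. So $(c_1,c_2)$ contains a closed interval of positive length on whose preimage $D\ge c$. While $V(x^m)$ stays in this interval, each full unit of time lowers it, and a remaining fraction raises it by at most $o(1)$. It cannot cross the interval upward. ■

We can now prove global convergence for any number of nodes.

**Theorem 2.1** *Assume (A1)–(A2), let $u$ be rich of order $n$, and let one of (a), (b), (c) hold. There is $\gamma_0>0$ such that, for every gain and every initial time $t_0$ with $\gamma(t_0)\le\gamma_0$:*

*(i) if $x(t_0)\in E$, then $x(t)$ remains in $E$ and does not approach $L$;*

*(ii) if $x(t_0)\in\pi\setminus E$, then $x(t)$ converges to a point of $L$, with error $O\big(\exp(-c\int_{t_0}^t\gamma)\big)$ for some $c>0$.*

*In cases (a) and (b), $\pi$ may be replaced by $\mathbb R^n$. For a fixed input, one $\gamma_0$ serves any compact set of parameters satisfying (a).*

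The threshold does not depend on the initial estimate, however large it is or however close to $E$. Every constant gain below $\gamma_0$ gives exponential convergence. In cases (a) and (b), every gain that decreases to zero gives convergence without knowledge of $\gamma_0$.

**Proof:** Part (i) follows from the persistence of equalities. If (ii) or the uniformity assertion fails, there is a sequence as in Lemma 2.6 whose members have strictly ordered coordinates and all violate the conclusion. In cases (b) and (c) we take $\theta^m=\theta$. We reach a contradiction in four steps, always for large $m$.

Step 1: $x^m$ eventually remains in $H$.

Step 2: Along a subsequence, the limit sets of $x^m$ converge to a connected set $K\subset S$.

Step 3: $K=\{\theta\}$.

Step 4: $x^m$ converges exponentially in $\tau$.

*Proof of Step 1:* In cases (a) and (b), $x_1\le a$ implies

$$\tilde y\le n\big(1-g(\theta^m_1,u)\big)-\big(1-g(a,u)\big)\le2ne^{-u\theta^m_1}-e^{-ua}<0,$$

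since $u(\theta^m_1-a)\ge Z>\ln 2n$. So $x_1$ reaches $[a,\infty)$ in finite time and remains there.

In case (c), $dx_1/d\tau\ge b_*(u)$ while $|x_1|\le3a$. Put $h=\min\{1,a/M\}$. By (3) and Lemma 2.6(A), $0\le x_1(\tau)\le2a$ implies $x_1(\tau+h)\ge x_1(\tau)+c$. Hence $x_1$ reaches $[2a,\infty)$. A later descent from $2a$ to below $a$ would take longer than $h$, and the same inequality excludes it.

*Proof of Step 2:* The $\omega$-limit sets of the $x^m$ are nonempty, compact and connected subsets of $H$. A subsequence converges in the Hausdorff metric to a compact connected set $K$. In particular, given a neighborhood of $K$, each $x^m$ with $m$ large eventually remains in it.

Suppose that $z\in K$ and $D(z)>0$. By (9) and the speed bound, there are $\eta>0$ and a neighborhood $U$ of $z$, on which $V>V(z)-\eta$, such that each visit to $U$ is followed by a value $V<V(z)-2\eta$. But $x^m$ returns to $U$ at arbitrarily late times. This contradicts Lemma 2.6(B).

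*Proof of Step 3:* By Lemma 2.5, it suffices to exclude $K\subset S_i$.

Let $i<n$. The gap $\delta=x_{i+1}-x_i>0$ satisfies

$$\frac{d}{d\tau}\ln\delta=-\tilde y\int_0^1\partial_sk(u,x_i+r\delta)\,dr .$$

For the limit parameter, the $\mu$-mean of the right side equals $-F_x'(x_i)>0$ on $K$. It is therefore bounded below by a positive constant on a neighborhood of $K$ on which $\delta$ is bounded. By Lemma 2.6(A), $\ln\delta$ eventually grows by a fixed amount in each unit of time. This is a contradiction.

Let $i=n$. There is $\eta>0$ such that $\tilde y\ge\eta$ for $x$ near $K$ and $u\le u_-+2\eta$. Since $u_-$ is in the support of $\mu$, the input $u^m$ spends a fixed positive time below $u_-+\eta$ in every unit interval. On a unit interval starting with $x_n=s$, the ratio $k(u,x_n)/e^{-us}$ lies between two positive constants. So the increment of $x_n$ is at most

$$-c\,e^{-(u_-+\eta)s}+C\,e^{-(u_-+2\eta)s}.$$

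This is negative for $s>R$, with $R$ independent of $m$. Hence $x_n$ cannot remain above $R+1$, although $\{x_n>R+1\}$ is a neighborhood of $K$.

*Proof of Step 4:* Put $z=x^m-\theta^m$ and $\psi(u)=(k(u,\theta_i))_i$. By (P3) and Lemma 2.2, $G=\int\psi\psi^Td\mu$ is positive definite. Linearization and Lemma 2.6(A) give

$$z(\tau+h)=(\mathrm{Id}-hG)z(\tau)+\big(O(h^2)+O(h|z(\tau)|)+o(1)\big)|z(\tau)|.$$

Fix $h$ small. By Step 3, for large $m$ and all late $\tau$ we have $|z(\tau+h)|\le(1-ch)|z(\tau)|$. So $x^m$ satisfies the conclusion of (ii), contrary to its choice. ■

For two nodes, neither averaging nor conditions (a)–(c) are needed. Define

$$\mathcal J(u)=\int_0^\infty\!\!\int_0^1\big(u(t+s)-u(t)\big)^2ds\,dt .$$

**Theorem 2.2** *Let $n=2$ and $0<\theta_1\le\theta_2$, let $\gamma>0$ be any constant, and assume (A2). The solutions of (2) converge to $L$ for every initial time and every initial estimate in $\pi\setminus E$ if and only if $\mathcal J(u)=\infty$.*

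**Proof:** First, $\mathcal J(u)<\infty$ if and only if

$$u-p\in L^2\ \text{ and }\ \dot p\in L^2\quad\text{for some Lipschitz }p:[0,\infty)\to I.\tag{10}$$

Indeed, (10) gives $\|u(\cdot+s)-u\|_2\le2\|u-p\|_2+\|\dot p\|_2$ for $s\le1$. Conversely, take $p(t)=\int\kappa(s)u(t+s)\,ds$, with $\kappa$ a smooth probability density supported in $(0,1)$, and use Cauchy–Schwarz.

*Step 1: Invariant regions.* For $x_1+x_2\ge0$ we have $g(x_1,u)+g(x_2,u)\le u_+(x_1+x_2)/2$. Thus $x_1+x_2$ increases whenever it is small. It stays bounded away from zero, and the solution remains in $\Omega=\{|x_1|<x_2\}$. For $\sigma=\pm1$ put

$$Q_\sigma=\{x\in\Omega\setminus\{\theta\}:\ \sigma(x_1-\theta_1)\le0\le\sigma(x_2-\theta_2)\}.$$

The velocity points strictly inward on the edges $x_i=\theta_i$, so each $Q_\sigma$ is invariant. A nonconstant solution that enters neither set has both errors $x_i-\theta_i$ of one fixed sign. It is monotone, and its limit is $\theta$, since otherwise $|\tilde y|$ would stay bounded below. It remains to study $Q_\sigma$.

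*Step 2: A Lyapunov function common to all inputs.* Write

$$\tilde y=\int_0^\infty k(u,s)N(s)\,ds,\qquad N(s)=\sum_{i=1}^2\big(\operatorname{sgn}(x_i)1_{s<|x_i|}-1_{s<\theta_i}\big).$$

On $Q_\sigma$ we have $N\not\equiv0$ and $\sigma N(s)(s-s_0)\ge0$, where $s_0=\max\{|x_1|,\theta_1\}$. Since

$$\partial_u\ln\frac{k(u,s)}{k(u,s_0)}=s_0\tanh\frac{us_0}2-s\tanh\frac{us}2,$$

the function $\sigma\tilde y/k(u,s_0)$ has strictly negative derivative in $u$.

Let $v(x)$ be its zero in $I$ if there is one. Otherwise let $v(x)=u_+$ if it is positive on $I$, and $v(x)=u_-$ if it is negative. Then $v$ is locally Lipschitz, is locally constant near the edges, and satisfies $\sigma\tilde y\,(v-u)\ge0$. Because the zeros are simple, on compact subsets of $Q_\sigma$ we have

$$|\tilde y|\ge c|u-v|,\qquad\text{and}\qquad|\tilde y|\le C|u-v|\ \text{ when }u_-<v<u_+.\tag{11}$$

The ratio $\beta(u,x)=k(u,x_2)/k(u,x_1)$ lies in $(0,1)$, and $\partial_u\beta<0$ on $\Omega$. Put $b(x)=\beta(v(x),x)$. From $x$, follow the curve $dx_2/dx_1=b$ to the line $x_1=\theta_1$. The curve stays in $Q_\sigma$ because $0<b<1$. Let $\Lambda(x)>0$ be the value of $|x_2-\theta_2|$ on arrival. Then

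$$|x_2-\theta_2|\le\Lambda(x)\le|x_1-\theta_1|+|x_2-\theta_2| .$$

Along (2),

$$\sigma(\dot x_2-b\dot x_1)=-\gamma\,k(u,x_1)\,|\tilde y|\,|\beta(u,x)-\beta(v,x)| .$$

By Gronwall's inequality, vertical distances between the curves defining $\Lambda$ are distorted by locally bounded factors. So $\Lambda$ is locally Lipschitz, and on compact subsets of $Q_\sigma$, for almost every $t$,

$$c|\tilde y||u-v|\le-\dot\Lambda\le C|\tilde y||u-v| .\tag{12}$$

The solution stays in a compact subset of $Q_\sigma\cup\{\theta\}$. For $\sigma=1$ this follows from $x_2\le\theta_2+\Lambda$ and the lower bound on $x_1+x_2$. For $\sigma=-1$, the gap $x_2-x_1$ on arrival is $\theta_2-\theta_1-\Lambda$, which is positive and nondecreasing in time. Since $1-b\le u_+(x_2-x_1)$, Gronwall's inequality bounds the actual gap below as well. Consequently $x\to\theta$ if and only if $\Lambda\to0$.

*Step 3: Sufficiency.* If $\Lambda\not\to0$, the solution stays in a compact subset of $Q_\sigma$. Put $p(t)=v(x(t))$. By (11) and (12), $u-p\in L^2$. Also $|\dot p|\le C|\tilde y|$, and $\dot p=0$ almost everywhere on $\{p=u_\pm\}$. Hence $|\dot p|\le C|u-p|$ by (11). So (10) holds and $\mathcal J(u)<\infty$.

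*Step 4: Necessity.* Assume (10), and put $\rho=|u-p|+|\dot p|$. Choose $\delta>0$ with $\tilde y((0,\theta_2+\delta),\cdot)<0$ on $I$. At time $t_0$, start with $x_2=\theta_2+\delta$ and with $x_1\in(0,\theta_1)$ chosen so that $\tilde y(x,p(t_0))=0$. Then $\delta\le\Lambda\le\delta+\theta_1$.

While $\Lambda\ge\delta/2$, the solution lies in a compact subset of $Q_1$ independent of $t_0$. During that time, $\varepsilon(t)=\tilde y(x(t),p(t))$ satisfies

$$\tilde y(x,u)=\varepsilon+O(\rho),\qquad\dot\varepsilon=-\alpha(t)\varepsilon+O(\rho),\qquad\alpha=\gamma\sum_ik(u,x_i)k(p,x_i)\ge c .$$

Since $\varepsilon(t_0)=0$, it follows that $\int\tilde y^2dt\le C\int_{t_0}^\infty\rho^2dt$. By (11) and (12), $-\dot\Lambda\le C\tilde y^2$. For large $t_0$ the total decrease of $\Lambda$ is therefore less than $\delta/2$, and the solution does not converge to $L$. ■

A signal that switches forever between two values, with dwell times bounded below, has $\mathcal J=\infty$. This recovers the theorem of [1]. Some requirement on dwell times is needed there, since $\mathcal J<\infty$ if the total time spent at one of the two values is finite. Theorem 2.2 also covers inputs that are not persistently exciting, such as $2+(1+t)^{-1/2}\sin t$.

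The last theorem shows that this freedom ends at two nodes.

**Theorem 2.3** *(i) Let $n\ge3$ and let $\gamma>0$ be constant. There are a parameter $\theta$ and a periodic input with $n+1$ values, satisfying (a), such that $x_n(t)\to\infty$ from a nonempty open subset of $\pi\setminus E$.*

*(ii) Let $n=3$, assume (A1), and let $u^0$ be rich of order 3. For each small $\epsilon>0$ and $u=\epsilon u^0$, there is a nonempty open subset of $\pi\setminus E$ from which convergence to $L$ fails for all sufficiently small constant gains.*

**Proof:** (i) Fix $0<\theta_1<\dots<\theta_{n-1}$ and levels $v_1<\dots<v_{n-1}$ such that $v_1\Delta>2Z$ for all large $\theta_n$. By Lemma 2.1 and (P1), the vectors $\psi_j=(k(v_j,\theta_i))_{i<n}$ are independent. For large $\theta_n$, the inverse function theorem gives $\xi=(\xi',\infty)$, with $\xi'$ close to $(\theta_1,\dots,\theta_{n-1})$, such that $\tilde y(\xi,v_j)=0$ for all $j$.

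Apply (6) and (7) at $\xi$, on $[v_1,\infty)$. These $n-1$ zeros force $q=n$, and $\sigma_n=1$. Choose a new level $w$ with exactly two of the $v_j$ below it. Cramer's rule at the points $w,v_1,\dots,v_{n-1}$ gives $\tilde y(\xi,w)>0$.

First freeze $x_n=\infty$. Let $\Pi$ be the map obtained by holding each $v_j$ for unit time. It fixes $\xi'$. Its derivative there is the product of the matrices $\exp(-\gamma\psi_j\psi_j^T)$, with $\psi_j$ now evaluated at $\xi'$. This product has norm less than one, because the $\psi_j$ span. So $\Pi$ contracts a ball $B_0$ about $\xi'$.

Starting from $\xi'$, hold $u=w$ briefly. All finite coordinates decrease, so afterwards $\tilde y(\cdot,v_1)<0$. Choose $v_0<v_1$ so close to $v_1$ that $\tilde y(\cdot,v_0)<0$ as well and $v_0\Delta>2Z$. Then hold $u=v_0$ briefly. For all starting points in a small closed ball $B$ about $\xi'$, these two pulses end in $B_0$, and $\tilde y\le-c$ during the second. Follow them by enough iterations of $\Pi$ to map $B$ into its interior, and repeat this input periodically.

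For finite $x_n\ge R$ with $R$ large, the first $n-1$ equations are perturbed arbitrarily little over one period. So $B$ is still mapped into itself, and $\tilde y\le-c$ during the pulse at $v_0$. Over a period starting with $x_n=s\ge R$, the coordinate $x_n$ increases by at least $ce^{-v_0s}-Ce^{-v_1s}>0$. Thus $x_n\to\infty$ from $B\times[R,\infty)$.

(ii) Put $p_j(x)=\sum_ix_i^j$ and $\delta_j=p_j(x)-p_j(\theta)$. We use the identity

$$p_1^3-p_3=3(x_1+x_2)(x_1+x_3)(x_2+x_3).$$

Let $\xi$ have these three pair sums equal to $-2r$, $-r$ and $2p_1(\theta)+3r$. For a suitable $r>0$, both $\delta_1$ and $\delta_3$ vanish at $\xi$. With $\mathbf 1=(1,1,1)$, fix $T$ such that $x^0=\xi+T\mathbf 1\in\pi\setminus E$.

On bounded sets,

$$\tilde y=\tfrac12u\delta_1-\tfrac1{24}u^3\delta_3+O(\epsilon^5),\qquad k=\tfrac12u+O(\epsilon^3).\tag{13}$$

Put $z=x-\xi$. After time is rescaled by $\frac14\int u^2d\mu$, the averaged equation $x'=-\nabla V$ becomes

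$$z'=-\mathbf 1\mathbf 1^Tz+O(\epsilon^2|z|+\epsilon^4).$$

For the solution from $x^0$ and $s\le\ln(1/\epsilon)$, variation of constants gives $z(s)=Te^{-3s}\mathbf 1+O(\epsilon^2)$, and then $\delta_1=O(e^{-3s}+\epsilon^4)$. At $s=\ln(1/\epsilon)$ we therefore have $x_1+x_2<0$ and $V=O(\epsilon^8)$.

On the plane $x_1+x_2=0$, the estimated output is $g(x_3,u)$. Since $p_1(\theta)^3\ne p_3(\theta)$, (13) gives $V\ge c\epsilon^6$ there when $|x_3-p_1(\theta)|\le1$. Monotonicity in $x_3$ extends this bound to the whole plane.

Now fix $\epsilon$ small. By Lemma 2.6(A) and Gronwall's inequality, solutions of (2) that start near $x^0$ with small gain follow the averaged solution over this finite interval. By Lemma 2.6(B), they cannot afterwards reach the plane $x_1+x_2=0$, which separates them from $L$. ■

Theorems 2.2 and 2.3 explain why the two-node case is special. With two nodes the output error has at most one zero as a function of $u$, and this zero determines a Lyapunov function valid for all inputs. With three nodes, the timing of the input can drive a weight to infinity, and a small input can trap a weight at a negative value.

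Theorem 2.1 excludes both mechanisms for every $n$. Its exceptional set $E$ cannot be reduced. Nor can the number $n$ of input values in case (a): with fewer values, Lemma 2.1 and the implicit function theorem give a continuum of equilibria through $\theta$. The threshold $\gamma_0$ is obtained by compactness and is not explicit, and we do not claim that $Z$ is optimal.
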